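\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[square]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\ks}{k_\star}
\newcommand{\ep}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Block-Structured Hierarchical Polynomials\\
from $d^{\min\{k/2+1,\,4\}}$ Samples}
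\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many Gaussian samples a three-layer network needs to learn a hierarchical polynomial $h=g\circ p$ on $\R^d$. Here $g$ is a univariate polynomial, and $p$ is a sum of $\Theta(d)$ polynomials of Hermite degree $k$ on unknown orthogonal subspaces of bounded dimension. Wang, Nichani and Lee proved that layerwise gradient descent learns this class with sample size and width of order $d^k$. For every $k\ge3$, we reduce the sample size to order $d^{\min\{k/2+1,4\}}$ and the width to order $d$. (In both results the exponents carry an arbitrarily small loss.) In particular, the sample exponent never exceeds four, whatever the degree of the feature. The assumptions, the architecture, the two gradient descent stages and the test error are unchanged. The gain comes from a polynomial-time, data-dependent initialization of the first layer, which concentrates weight vectors on the hidden subspaces and needs no eigenvalue gap. We also prove a matching lower bound: under even inverse-polynomial label noise, no predictor of degree $d^{c}$ in the labels attains a smaller sample exponent.
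\end{abstract}

\section{Introduction}

A common explanation for the success of deep networks is that their lower layers extract features in terms of which the target becomes simple. Hierarchical polynomials are a clean model of this effect. The target is $h=g\circ p$, where $p:\R^d\to\R$ has degree $k$ and $g:\R\to\R$ has degree $q$. A rotation invariant kernel method treats $h$ as a generic polynomial of degree $kq$ and needs about $d^{kq}$ samples \citep{GMMM}. \citet{WNL} showed that a three-layer network needs only about $d^k$, because it first fits $p$ and then fits $g$.

Their theorem concerns features that split into a sum over $\Theta(d)$ hidden orthogonal blocks. Orthogonally decomposable tensors and rotated sums of parities are examples. Such a feature has $\cO(d^2)$ parameters for every $k$, yet their network pays for all $d^k$ coefficients of a general degree $k$ polynomial. Removing the dependence on $q$ thus leaves a second question: must the sample exponent of an efficient learner grow with $k$?

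\subsection{Our Results}

We show that it need not, and we identify the exponent as
\[
\ks:=\min\{k/2+1,\ 4\}.
\]
Theorem~\ref{thm:main} treats the same targets and the same network as \citet[Theorem 1]{WNL}. For any $\alpha\in(0,1)$, the resources used to reach test error $\tO(d^{-\alpha})$ compare as follows, up to logarithms.
\begin{center}
\begin{tabular}{l|cccc|c}
 & \multicolumn{4}{c|}{samples} & width\\
 & $k=3$ & $k=4$ & $k=5$ & $k\ge6$ & \\ \hline
\citet{WNL} & $d^{3+3\alpha}$ & $d^{4+3\alpha}$ & $d^{5+3\alpha}$ & $d^{k+3\alpha}$ & $d^{k+\alpha}$\\
Theorem~\ref{thm:main} & $d^{2.5+3\alpha}$ & $d^{3+3\alpha}$ & $d^{3.5+3\alpha}$ & $d^{4+5\alpha}$ & $d^{1+\alpha}$
\end{tabular}
\end{center}
The saving is polynomial in $d$ for every $k\ge3$ and every $\alpha$. Theorem~\ref{thm:lower} shows that $\ks$ cannot be lowered in the low-degree model of computation when the labels are slightly noisy, a setting that Theorem~\ref{thm:main} covers.

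The new algorithmic ingredient is the initialization of the first layer. It uses a spectral estimate and a random walk, and is not itself gradient descent. Some use of the data in this layer is unavoidable: if the layer is frozen at a data-independent value, the first training stage needs $\Omega(d^k)$ samples (Section~\ref{sec:compare}).

The exponent stops at four because squaring a polynomial of pure Hermite degree $k$ always creates a component of degree four. The degree four part of $p^2$ therefore carries information about all the blocks, however large $k$ is. Using it is delicate, since the blocks may be arbitrarily ill-conditioned and may have equal strengths. Our main technical tool, the localization lemma (Lemma~\ref{lem:local}), handles this. It turns a noisy block-diagonal operator into an \emph{exactly isotropic} distribution of weight vectors, whose mass in the directions that matter for $p$ lies mostly in one block per vector.

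\subsection{Related Works}

\paragraph{Three-layer Neural Networks.}
The closest work is \citet{WNL}. We take from it the model, the layerwise training scheme and two lemmas, quoted in Appendix~\ref{app:background}. Quadratic features are studied by \citet{NDL}, and several quadratic features by \citet{FWNL}, in both cases with $\tO(d^4)$ samples. \citet{DPZK} obtain smaller exponents when the feature depends on far fewer than $d$ directions. \citet{TDPK} consider spectral methods for many dense random features of degree $k$, at sample sizes above $d^k$. We know of no earlier polynomial-time guarantee below $d^k$ for the full class of \citet{WNL}.

\paragraph{Additive Models and Label Transformations.}
\citet{OSSW} learn sums of $L=\tO(\sqrt d)$ ridge functions of information exponent $k$ by SGD with $\tO(Ld^{k-1})$ samples. They prove a correlational statistical query lower bound of order $Ld^{k/2}$. They also construct polynomial ridge functions whose sums have an arbitrarily large statistical query exponent. Our bounded exponent relies on each summand having a single Hermite degree. For single-index and low-rank targets, it is known that transforming the labels can lower the relevant degree \citep{CM,DPLB,LOSW}.

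\paragraph{Tensor Methods and Repeated Measurements.}
Initializing a network from moment tensors goes back to \citet{JSA} and \citet{ZSJBD}. Our estimator for $k\le5$ uses the sum of Kronecker products of slices from \citet{HSS}. Truncating an unfolded tensor and contracting it with a Gaussian matrix follows \citet{MSS} and \citet{SS}, who then extract rank-one components as top eigenvectors. We replace that last step by a walk borrowed from the theory of repeated quantum measurements, where its collapse onto invariant subspaces is well known \citep{MK,BB}. Our entropy argument is in the spirit of correlation rounding \citep{RT}.

\paragraph{Low-degree Lower Bounds.}
\citet{SW} bound the accuracy of low-degree estimators by a sum of squared cumulants. We apply their bound conditionally on the inputs. Our contribution is the estimate of these cumulants for a Haar-rotated target. Other orthogonally invariant problems are treated by \citet{KMW}.

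\subsection{Notations}

The numbers $k,q,\alpha,\delta$ and the constants in the assumptions are fixed, and $d$ is sufficiently large. The symbols $\lesssim$, $\cO$, $\Theta$, $\Omega$ hide factors that depend only on these constants, and $\tO$ also hides powers of $\log d$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm of a tensor or linear map. The space $\Sym$ of symmetric $d\times d$ matrices carries the Frobenius inner product. For a symmetric $k$-tensor $S$, we write $S(w)$ and $S(w,w')$ for its contractions with one and two vectors. Its matrix slices are $S_J\in\Sym$ for $J\in[d]^{k-2}$, and $\|S\|_{(1)}=\|\sum_JS_J^2\|^{1/2}$ is the operator norm of its $d\times d^{k-1}$ unfolding. A law on the unit sphere is \emph{isotropic} if it is invariant under $w\mapsto-w$ and $\E ww^\top=I/d$.

\section{Preliminaries}

\subsection{Hermite Polynomials}

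Let $\gamma=\mathcal N(0,I_d)$, and let $Z$ denote a standard normal scalar. We write $h_j$ for the orthonormal Hermite polynomials and $He_j(x)$ for the symmetric tensor with $\ip{He_j(x)}{w^{\otimes j}}=h_j(w^\top x)$ for all unit $w$. For $f\in L^2(\gamma)$, put $C_j(f)=\E[f(x)He_j(x)]$. The projection of $f$ on Hermite degree $j$ is $\cP_jf=\ip{C_j(f)}{He_j}$. Every $j$-tensor $S$ satisfies
\begin{equation}\label{eq:iso}
\|\ip{S}{He_j}\|_{L^2}\le\|S\|_F,
\end{equation}
with equality if $S$ is symmetric.

\subsection{Problem Setup}

A sample is a pair $(x,y)$ with $x\sim\gamma$ and $y=h(x)+\varsigma\zeta$. Here $h=g\circ p$, the noise $\zeta$ is an independent standard normal, and $0\le\varsigma\le1$. The setting of \citet{WNL} is $\varsigma=0$.

\paragraph{Three Layer Network.}
The learner is
\begin{equation}\label{eq:net}
h_\theta(x)=g_u(x)+\sum_{i=1}^{m_2}c_i\,\sigma_2\big(a_ig_u(x)+b_i\big),
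\qquad g_u(x)=u^\top\sigma_1(Vx+s),
\end{equation}
with $V\in\R^{m_1\times d}$. We start from $u=0$ and $c=0$, and draw $a_i\sim\mathrm{Unif}\{\pm1\}$, $s_i\sim\mathcal N(0,1/2)$ and $b_i\sim\mu_b$ independently.

\paragraph{Training Algorithm.}
We use six independent datasets of size $n$, with empirical means $\hat\E_1,\dots,\hat\E_6$. Set
\[
\ep=d^{-\alpha},\qquad
\varrho=\begin{cases}2,&k\le5,\\4,&k\ge6,\end{cases}\qquad
T=\lceil\ep^{-\varrho}\log d\rceil,\qquad
\vartheta=\sqrt{\ep/d},\qquad m_2=\lceil1/\ep\rceil .
\]
Algorithm~\ref{alg:init} builds $V$ from the data and a \emph{label map} $\tau:\R\to\R$. The label map is a hyperparameter, chosen by validation from the grid
\[
\cT=\Big\{y\mapsto\sum_{\omega\in\mathcal F}\big(t_\omega\cos\omega y+t'_\omega\sin\omega y\big)\ :\ t_\omega,t'_\omega\in d^{-7}\mathbb Z\cap[-R,R]\Big\}.
\]
The finite set $\mathcal F$ and the constant $R$ come from Lemma~\ref{lem:label}. They depend on neither $d$ nor the particular target, so $|\cT|=\mathrm{poly}(d)$. Algorithm~\ref{alg:train} is the full procedure.

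\begin{algorithm}[t]
\caption{Initialization of the first layer, given a label map $\tau$}\label{alg:init}
\begin{enumerate}
\item \emph{Estimate.} Define a self-adjoint operator $\widetilde M$ on $\Sym$ as follows.

If $k\le5$, let $\hat B=\hat\E_1[\tau(y)He_k(x)]$, $\hat B'=\hat\E_2[\tau(y)He_k(x)]$, and
\[
\widetilde M(Y)=\tfrac d2\textstyle\sum_J\big(\hat B_JY\hat B'_J+\hat B'_JY\hat B_J\big).
\]
If $k\ge6$, let $\widetilde M=d\,\hat\E_1[\tau(y)He_4(x)]$, acting by contraction of two indices.

Let $\hat M$ be the singular value truncation of $\widetilde M$ to rank $kd$.

\item \emph{Localize.} Let $\nu$ be the law of the following unit vector. Draw $w$ uniformly from the sphere and $t$ uniformly from $\{0,\dots,T-1\}$. Repeat $t$ times: draw a standard Gaussian $G\in\Sym$, set $X=\hat M(G)$, and replace $w$ by $Kw/\|Kw\|$, where
\[
K=\begin{cases}\cos X&\text{with probability }\|\cos(X)w\|^2,\\ \sin X&\text{with probability }\|\sin(X)w\|^2.\end{cases}
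\]

\item \emph{Screen.} Draw $N=\lceil d^k/\ep\rceil$ independent tuples $(w_1,\dots,w_k)\sim\nu^{\otimes k}$. Keep those with
$|\ip{\hat\E_3[yHe_k(x)]}{w_1\otimes\dots\otimes w_k}|\ge\vartheta$.

\item For each kept tuple, give $V$ the row $v/(\sqrt2\|v\|)$, where $v=w_1+\dots+w_k$. (If $v=0$, use any direction.)
\end{enumerate}
\end{algorithm}

\begin{algorithm}[t]
\caption{Layerwise training}\label{alg:train}
Each run of gradient descent takes $\lceil d^2\log^2d\rceil$ steps of size $d^{-2}$.
\begin{enumerate}
\item \emph{Stage 1.} For each $\tau\in\cT$, obtain $V$ from Algorithm~\ref{alg:init}. Skip $\tau$ if $m_1>d^{1+\alpha}\log d$. Otherwise train $u$ by gradient descent on $\hat\E_4(h_\theta(x)-y)^2+\|u\|^2$.
\item Keep the network with the smallest validation loss $\hat\E_5(h_\theta(x)-y)^2$.
\item \emph{Stage 2.} Train $c$ by gradient descent on $\hat\E_6(h_\theta(x)-y)^2+\|c\|^2$. Output the parameters $\hat\theta$.
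\end{enumerate}
\end{algorithm}

\section{Main Results}

The following three assumptions regroup those of \citet{WNL}.

\begin{assumption}[Feature]\label{as:p}
We have $p=L^{-1/2}\sum_{i=1}^L\lambda_i\psi_i$ with $L=\Theta(d)$, $\max_i|\lambda_i|=\cO(1)$ and $\E p^2=1$. There are mutually orthogonal subspaces $\cV_i$ of dimension at most $k$ such that $\psi_i$ depends only on the projection of $x$ on $\cV_i$. Moreover $\cP_k\psi_i=\psi_i$ and $\E\psi_i^2=1$.
\end{assumption}

\begin{assumption}[Link]\label{as:g}
The polynomial $g$ has degree at most $q$ and coefficients $\cO(1)$. The number $C_g=\E g'(Z)$ satisfies $|C_g|=\Theta(1)$, and $\E h=0$.
\end{assumption}

\begin{assumption}[Network]\label{as:net}
The activation $\sigma_1$ is a degree $k$ polynomial with coefficients $\cO(1)$ and leading coefficient of size $\Theta(1)$, and $\sigma_2$ is the ReLU. The density $\mu_b$ has bounded eighth moment, and $\mu_b(t)\gtrsim(1+|t|)^{-\cO(1)}$.
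\end{assumption}

\begin{theorem}\label{thm:main}
Fix $k\ge3$ and $\alpha,\delta\in(0,1)$, and let Assumptions~\ref{as:p}--\ref{as:net} hold. For a sufficiently large constant $C$, set
\[
n=\begin{cases}\lceil d^{\,k/2+1+3\alpha}\log^Cd\rceil,&k\in\{3,4,5\},\\[2pt] \lceil d^{\,4+5\alpha}\log^Cd\rceil,&k\ge6.\end{cases}
\]
Then Algorithm~\ref{alg:train} uses $6n$ samples and runs in time $\mathrm{poly}(d)$. With probability at least $1-\delta$, it returns a network of widths $m_1=\tO(d^{1+\alpha})$ and $m_2=\lceil d^\alpha\rceil$ such that
\[
\|h_{\hat\theta}-h\|_{L^2(\gamma)}^2=\tO(d^{-\alpha}).
\]
\end{theorem}

Time is counted in real arithmetic, with spectral decompositions taking polynomial time. Its exponent depends on $k$ and on $|\mathcal F|$.

Our lower bound already holds for the identity link and a sum of parities. Suppose that $k$ divides $d$, put $L=d/k$, and define
\[
p_0(x)=\frac1{\sqrt L}\sum_{i=1}^L\prod_{j=1}^kx_{k(i-1)+j},\qquad p_W(x)=p_0(Wx)\quad\text{for }W\in O(d).
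\]
Each target $h=p_W$ satisfies Assumptions~\ref{as:p} and~\ref{as:g}.

\begin{theorem}\label{thm:lower}
Fix $k\ge3$ and $\eta\in(0,1/2]$. There is a constant $c>0$ such that the following holds. Let $W$ be Haar distributed, let $h=p_W$, and let $d^{-c}\le\varsigma\le1$. Draw $n\le d^{\ks-\eta}$ samples $(x_a,y_a)$ and a test point $x_0\sim\gamma$. Let $\hat h$ be any polynomial of degree at most $d^c$ in $y_1,\dots,y_n$ whose coefficients are arbitrary measurable functions of $x_0,\dots,x_n$. Then
\[
\E\big(\hat h-h(x_0)\big)^2\ge1-\cO(d^{-\eta/4}).
\]
\end{theorem}

\begin{remark}
The zero predictor has error $1$, so below the threshold these predictors learn essentially nothing. Kernel ridge regression has degree one in the labels. Failure at degree $d^c$ is standard evidence of computational hardness \citep{SW}, but it is not a proof of hardness for all polynomial-time algorithms.
\end{remark}

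\section{Proof Sketch}

Put $\phi_i=\sqrt{d/L}\,\lambda_i\psi_i$, $A_i=C_k(\phi_i)$ and $A=C_k(p)$. We add one-dimensional blocks with $\phi_i=0$ until the $\cV_i$ span $\R^d$, and we let $P_i$ be the projection on $\cV_i$. There are at most $d$ blocks, the $\phi_i(x)$ are independent, and
\[
A=d^{-1/2}\sum_iA_i,\qquad\|A_i\|_F\lesssim1,\qquad\|A\|_{(1)}\lesssim d^{-1/2}.
\]

\subsection{Estimating a Block-Diagonal Operator}

The first step of Algorithm~\ref{alg:init} aims at the operator $M$ on $\Sym$ given by
\begin{equation}\label{eq:M}
M(Y)=d\sum_JA_JYA_J\quad(k\le5),\qquad\qquad M=d\,C_4(p^2)\quad(k\ge6).
\end{equation}
In both cases $M$ maps a Gaussian matrix to a block-diagonal matrix with independent blocks. The labels reveal $g(p)$, and $g$ need not be invertible. Still, a suitable label map makes them behave like $p$ or $p^2$ in the moments we use.

\begin{lemma}\label{lem:label}
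There are a finite set $\mathcal F$ and a number $R$, depending only on $q$ and the constants in Assumption~\ref{as:g}, such that for every target some $\tau_\star\in\cT$ satisfies
\begin{align*}
\|\E[\tau_\star(y)He_k(x)]-A\|_F&\lesssim d^{-4}&&\text{if }k\le5,\\
\|\E[\tau_\star(y)He_4(x)]-C_4(p^2)\|_F&\lesssim d^{-4}&&\text{if }k\ge6.
\end{align*}
\end{lemma}

Since $M$ has rank $\cO(d)$, an estimate in operator norm is enough. This step determines the exponent $\ks$.

\begin{lemma}\label{lem:moment}
If $\tau=\tau_\star$ and $d^{\ks}\le n\le d^{10}$, then
$d^{-1/2}\,\E\|\hat M-M\|_F\le\tO\big(\sqrt{d^{\ks}/n}\big)+\cO(d^{-3})$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:moment}.

\subsection{The Localization Lemma}

For a unit vector $w$, the numbers $\pi_i(w)=\|P_iw\|^2$ form a probability distribution on the blocks. We measure how far $w$ is from lying in one block by the \emph{leakage}
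\[
F(w)=\sum_i\big(1-\pi_i(w)\big)\,\|A_i(w)\|_F^2 .
\]
Directions on which $p$ barely depends contribute little to $F$. For this reason no conditioning assumption will be needed.

\begin{lemma}[Localization]\label{lem:local}
For every linear map $\hat M$ on $\Sym$, the law $\nu$ in Algorithm~\ref{alg:init} is isotropic, and
\[
\E_\nu F\lesssim\Big(\frac{\log d}{T}\Big)^{1/\varrho}+\frac Td\,\|\hat M-M\|_F^2 .
\]
\end{lemma}

When $\hat M=M$, the distribution $\pi(w)$ evolves by Bayes' rule. Each step lowers its expected entropy by an amount tied to the leakage, and only $\log d$ entropy is available. The identity $\cos^2X+\sin^2X=I$ preserves isotropy and keeps the estimation error from compounding. The proof is in Appendix~\ref{app:local}.

\subsection{Stages 1 and 2: Learning the Feature and the Link}

Isotropy lets us expand $A$ in the tensors $w_1\otimes\dots\otimes w_k$. When the leakage is small, the tuples that matter are those whose vectors lie in a common block. They form a fraction $\cO(d^{1-k})$ of all tuples, and screening finds the significant ones.

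\begin{lemma}\label{lem:screen}
Suppose that $\nu$ is isotropic, $\E_\nu F\lesssim\ep$, and $n\ge d^2/\ep$. Then $\E m_1\lesssim d/\ep$, and there is a random vector $u^*\in\R^{m_1}$ with
\[
\E\big[\|g_{u^*}-\cP_kh\|_{L^2}^2+\|u^*\|^2\big]\lesssim\ep .
\]
The expectations are over the third dataset, the tuples and the biases $s$.
\end{lemma}

This is proved in Appendix~\ref{app:screen}. The rest follows the plan of \citet{WNL}. Stage 1 learns $\cP_{\le k}h$, which is close to $C_gp$ by their approximate Stein lemma, and Stage 2 fits the link. Both stages are ridge regressions with few features (Appendix~\ref{app:main}).

\subsection{The Lower Bound}

Let $X_a=p_W(x_a)$. For positive integers $\beta=(\beta_1,\dots,\beta_s)$, let $\kappa_\beta(x_1,\dots,x_s)$ be the joint cumulant, over $W$, of the list in which $X_a$ appears $\beta_a$ times. Theorem~\ref{thm:lower} reduces to the following estimate.

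\begin{lemma}\label{lem:cum}
There is $C=C(k)$ such that for $\eta\in(0,1/2]$, $s\ge2$ and $r=\sum_a\beta_a\le d^{1/C}$,
\[
\|\kappa_\beta\|_{L^2(\gamma^{\otimes s})}\le r^{Cr}\,d^{\,1-(\ks-\eta)s/2-\eta r/8}.
\]
\end{lemma}

Roughly, a sample that appears $m$ times and enters through spherical harmonics of degree $\ell$ contributes a factor $d^{-m-\ell/2}$ to $\|\kappa_\beta\|_{L^2}^2$. The symmetries of $p_0$ force $\ell=k$ when $m=1$ and $\ell\ge4$ when $m=2$. These two cases give the exponents $k/2+1$ and $4$, and they correspond to the two estimators in Algorithm~\ref{alg:init}. The proof is in Appendix~\ref{app:lower}.

\section{Discussion}

\subsection{Comparison to \citet{WNL}}\label{sec:compare}

\paragraph{A data-independent first layer cannot beat $d^k$.}
This follows from a standard dimension argument \citep{KMS}. Take $h=p_W$ with Haar $W$, and let $(V,s)$ be independent of $W$ and of the labels. Throughout Stage 1, $u$ lies in the span of the $n$ training feature vectors. So $g_u$ lies in a space of dimension at most $\min(n,m_1)$ that is independent of $W$. The homogeneous harmonic polynomials of degree $k$ form an irreducible representation of $O(d)$ of dimension $\Theta(d^k)$. It contains $p_W$, whose covariance on it is therefore a multiple of the identity. Hence the expected squared correlation of $g_u$ with $p_W$ is $\cO(\min(n,m_1)/d^k)$.

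\paragraph{The width is nearly optimal.}
Let $Q$ be the projection on the row space of $V$. Any network \eqref{eq:net} is a function of $Qx$, so $C_k(h_\theta)$ is fixed by $Q^{\otimes k}$. Also $\|Q^{\otimes k}A\|_F^2\le m_1\|A\|_{(1)}^2\lesssim m_1/d$. By Lemma~\ref{lem:WNL}(a),
\[
\|h_\theta-h\|_{L^2}\ge|C_g|\big(1-\cO(\sqrt{m_1/d})\big)-\cO(d^{-1/2}).
\]
Vanishing error thus requires $m_1=\Omega(d)$ for every target in the class.

\subsection{Future Work}

We do not know whether gradient descent on all layers, from a random start, reaches the exponent $\ks$. Our running time is also far from practical. Screening examines $d^{k+\alpha}$ tuples, and the grid of label maps adds a large polynomial factor. It would be interesting to make the time exponent independent of $k$ as well. Finally, Theorem~\ref{thm:lower} needs some label noise, and the exactly noiseless case of the lower bound remains open.

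\appendix

\section{Proofs of Lemmas~\ref{lem:label} and~\ref{lem:moment}}\label{app:moment}

\subsection{The Label Map}

\begin{proof}[Proof of Lemma~\ref{lem:label}]
Let $f_\star(z)=z$ if $k\le5$ and $f_\star(z)=z^2$ if $k\ge6$. For a label map $\tau$, put $f_\tau(z)=\E_\zeta\,\tau(g(z)+\varsigma\zeta)$. We find $\tau$ for which the expected derivatives of $f_\tau$ and $f_\star$ nearly agree up to order $13$, and then show that this suffices.

\paragraph{Step 1: a spanning property.}
Fix $g$ with $C_g\ne0$, so that $g$ is not even. We claim that the vectors
\begin{equation}\label{eq:columns}
\big(\E(\tau\circ g)^{(j)}(Z)\big)_{j=0}^{13},\qquad \tau\in\{\cos(\omega\,\cdot),\ \sin(\omega\,\cdot):\omega\in\R\},
\end{equation}
span $\R^{14}$. If not, Gaussian integration by parts gives a nonzero polynomial $P$ with $\E[P(Z)e^{i\omega g(Z)}]=0$ for all $\omega$. By uniqueness of the Fourier transform, the image under $g$ of the signed measure $P(z)e^{-z^2/2}dz$ is zero. We may assume that $g$ has positive leading coefficient.

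If $\deg g$ is odd, each large value of $g$ has one real preimage. Then $P$ vanishes on a half-line, a contradiction. If $\deg g$ is even, then for large $z$ the value $g(z)$ has exactly one other real preimage $\bar z=\bar z(z)<0$, which is an algebraic function of $z$. The set $(-\infty,\bar z]\cup[z,\infty)$ has signed measure zero. Differentiating in $z$ gives
\[
e^{(\bar z^2-z^2)/2}=P(\bar z)\,\bar z'/P(z).
\]
The right side is algebraic. The exponential of a nonconstant algebraic function is never algebraic, since it has an essential singularity at each pole of that function on its compact Riemann surface. Hence $\bar z^2=z^2+c_0$ for a constant $c_0$. Write $g(z)=g_0(z^2)+zg_1(z^2)$, where $g_1\ne0$. The identity $g(z)=g_0(z^2+c_0)+\bar z\,g_1(z^2+c_0)$ shows that $\bar z$ is a rational function. So $c_0=0$ and $\bar z=-z$, which makes $g$ even. This proves the claim.

\paragraph{Step 2: matching derivatives.}
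The polynomials of degree at most $q$ that obey the bounds on the coefficients and on $|C_g|$ form a compact set. The vectors \eqref{eq:columns} are continuous in $g$. By a finite cover, there is a finite $\mathcal F$ such that the matrix with columns \eqref{eq:columns}, $\omega\in\mathcal F$, has its fourteenth singular value bounded below on this set.

Replacing $\tau\circ g$ by $f_\tau$ multiplies each column by $e^{-\omega^2\varsigma^2/2}=\Theta(1)$. Replacing $Z$ by $p(x)$ changes each entry by $\cO(d^{-1/2})$. This is Lindeberg's replacement argument: $p$ has variance one and is a sum of at most $d$ independent centered terms of size $\cO(d^{-1/2})$ in each fixed $L^r$, and all derivatives of $f_\tau$ grow polynomially.

So the fourteen linear equations $\E f_\tau^{(j)}(p)=\E f_\star^{(j)}(p)$, whose right sides are at most $2$ in size, have a solution with bounded coefficients. Round this solution to the grid to get $\tau_\star$. Then $f=f_{\tau_\star}-f_\star$ satisfies
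\begin{equation}\label{eq:match}
\E f^{(j)}(p)=\cO(d^{-7}),\qquad0\le j\le13 .
\end{equation}

\paragraph{Step 3: Hermite coefficients.}
Choose coordinates adapted to the blocks. Let $\chi$ be a product Hermite basis polynomial of degree at most $5$. It involves a set $I$ of at most five blocks. Put $\Delta=d^{-1/2}\sum_{i\in I}\phi_i$ and $a_j=\E f^{(j)}(p-\Delta)$. The variable $p-\Delta$ is independent of $(\Delta,\chi)$, so Taylor's theorem gives
\[
\E f^{(j)}(p)=\sum_{l=0}^{13-j}a_{j+l}\frac{\E\Delta^l}{l!}+\cO\big(d^{-(14-j)/2}\big).
\]
By \eqref{eq:match} and downward induction on $j$, we get $a_j=\cO(d^{-(14-j)/2})$. Expanding once more,
\[
\E[f(p)\chi]=\sum_{j=0}^{13}a_j\frac{\E[\Delta^j\chi]}{j!}+\cO(d^{-7})=\cO(d^{-7}).
\]
There are $\cO(d^5)$ choices of $\chi$. Hence $\|C_j(f\circ p)\|_F\lesssim d^{-9/2}$ for all $j\le5$, which gives both claims.
\end{proof}

\subsection{The Moment Operator}

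For $k\le5$, the slice index $J$ is nonempty and can be supported in only one block. Thus $M(Y)=\sum_i\sum_J(A_i)_JY(A_i)_J$. For $k\ge6$, the product $\phi_i\phi_j$ with $i\ne j$ has pure Hermite degree $2k$. Thus $M=\sum_iC_4(\phi_i^2)$. In both cases $M$ is self-adjoint, and
\begin{equation}\label{eq:block}
M(Y)=\sum_iP_i\,M(P_iYP_i)\,P_i,\qquad\|M\|\lesssim1,\qquad\operatorname{rank}M\le\sum_i(\dim\cV_i)^2\le kd .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
By the rank bound, $\|\hat M-M\|\le2\|\widetilde M-M\|$ and so $\|\hat M-M\|_F\le2\sqrt{2kd}\,\|\widetilde M-M\|$. It remains to bound $\E\|\widetilde M-M\|$. We use Lemma~\ref{lem:matrix}, noting that $|\tau_\star|\lesssim1$. By \eqref{eq:iso}, the $d^a\times d^b$ unfolding of $He_{a+b}(x)$ satisfies its hypothesis with $v=d^{\max(a,b)}$.

\emph{Case $k\ge6$.} Taking $a=b=2$, the fluctuation of $\widetilde M$ is $d\cdot\tO(\sqrt{d^2/n})=\tO(\sqrt{d^4/n})$. Its bias is $\cO(d^{-3})$ by Lemma~\ref{lem:label}.

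\emph{Case $k\le5$.} For symmetric tensors $S,S'$, let $\Phi(S,S')$ be the self-adjoint map $Y\mapsto\sum_JS_JYS'_J$ on $\R^{d\times d}$. Then $\widetilde M$ and $M$ are the compressions to $\Sym$ of $d\,\Phi(\hat B,\hat B')$ and $d\,\Phi(A,A)$. Put $B=\E\hat B$. Since $\|\Phi(S,S')\|\le\|S\|_F\|S'\|_F$, Lemma~\ref{lem:label} gives $d\,\|\Phi(B,B)-\Phi(A,A)\|\lesssim d^{-3}$.

Fix $S$ and $Y$. The $(a,b)$ entry of $\Phi(S,He_k(x))Y$ is $\sum_{J,l}(S_JY)_{al}He_k(x)_{Jlb}$. By \eqref{eq:iso}, its second moment is at most $\sum_{J,l}(S_JY)_{al}^2$. Summing over $a$ and $b$,
\[
\E\|\Phi(S,He_k(x))Y\|_F^2\le d\sum_J\|S_JY\|_F^2\le d\,\|S\|_{(1)}^2\|Y\|_F^2 .
\]
As $n\ge d^2$, Lemma~\ref{lem:matrix} gives $\E\|\Phi(S,\hat B'-B)\|\le\|S\|_{(1)}\tO(\sqrt{d/n})$. Transposing $Y$ shows that the order of the two arguments of $\Phi$ does not affect its norm. Moreover $\|B\|_{(1)}\lesssim d^{-1/2}$, and Lemma~\ref{lem:matrix} gives $\E\|\hat B-B\|_{(1)}\le\tO(\sqrt{d^{k-1}/n})$. Now write
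\[
\Phi(\hat B,\hat B')-\Phi(B,B)=\Phi(\hat B,\hat B'-B)+\Phi(\hat B-B,B),
\]
and condition on $\hat B$ in the first term. This yields
\[
d\,\E\|\Phi(\hat B,\hat B')-\Phi(B,B)\|\le\tO\Big(\sqrt{d^2/n}+d^{k/2+1}/n\Big)=\tO\Big(\sqrt{d^{\ks}/n}\Big).\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

\paragraph{Proof Outline.}
We first show that $M$ responds to every direction on which $p$ depends. We then analyze the \emph{ideal} walk, which uses $M$ in place of $\hat M$, and finally compare the two walks.

Isotropy holds for either walk. The initial law and the updates are invariant under $w\mapsto-w$. If $\E ww^\top=I/d$ and $X$ is independent of $w$, the next iterate has second moment $\E[\cos^2X+\sin^2X]/d=I/d$.

\subsection{Relevant Directions Are Visible}

Let $G$ be a standard Gaussian in $\Sym$. By \eqref{eq:block}, $M(G)=\sum_iX_i$, where $X_i=M(G_i)$ and $G_i=P_iGP_i$. The $G_i$ are independent standard Gaussians in spaces of dimension at most $k^2$. For a unit vector $e\in\cV_i$, put
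\[
\Gamma(e)=\big(\E\|X_ie\|^2\big)^{1/2}.
\]
This is the Frobenius norm of the linear map $Y\mapsto M(Y)e$. Hence $\Gamma(e)\lesssim1$ and $\|M(Y)e\|\le\Gamma(e)\|Y\|_F$.

\begin{lemma}\label{lem:visible}
For every unit $e\in\cV_i$, we have $\|A_i(e)\|_F^2\lesssim\Gamma(e)^{2/\varrho}$ and $\Var\|\sin(X_i)e\|\gtrsim\Gamma(e)^2$.
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma(e)$. If $k\le5$, then $\|A_i(e)\|_F^2=\ip{e}{M(P_i)e}\le\sqrt k\,\Gamma$.

If $k\ge6$, the product formula for Hermite polynomials \citep[Section 2.7]{NP} gives, for $w\in\cV_i$,
\[
\ip{ww^\top}{M(ww^\top)}=\ip{C_4(\phi_i^2)}{w^{\otimes4}}=c_k\|A_i(w,w)\|_F^2,\qquad c_k=\sqrt{24}\,k(k-1)/4 .
\]
Taking $w=e$ gives $\|A_i(e,e)\|_F^2\lesssim\Gamma$. Next let $w\in\cV_i$ be a unit vector and put $S=ew^\top+we^\top$. Apply the identity to $w+te$ and compare the coefficients of $t^2$:
\[
2\ip{e}{M(ww^\top)e}+2\ip{w}{M(S)e}=c_k\Big(4\|A_i(e,w)\|_F^2+2\ip{A_i(e,e)}{A_i(w,w)}\Big).
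\]
The left side is at most $6\Gamma$, and the last inner product is $\cO(\sqrt\Gamma)$. So $\|A_i(e,w)\|_F^2\lesssim\sqrt\Gamma$. Summing over an orthonormal basis of $\cV_i$ proves the first claim.

For the second, the map $G_i\mapsto X_ie$ has a singular value of at least $\Gamma/k$. Let $H$ be a corresponding unit right singular vector, and let $\rho=1/(1+\|M\|)$. On the event $\{\|G_i\|_F\le\rho,\ \ip{G_i}{H}\ge\rho/2\}$ we have $\|X_i\|\le1$, and so
\[
\|\sin(X_i)e\|\ge\tfrac12\|X_ie\|\ge\rho\Gamma/(4k).
\]
On the event $\{\|G_i\|_F\le\rho/(8k)\}$ we have $\|\sin(X_i)e\|\le\|X_ie\|\le\rho\Gamma/(8k)$. Both events have probability $\Omega(1)$, which proves the variance bound.
\end{proof}

\subsection{The Ideal Walk}

Fix the current vector $w$. Write $\pi_i=\pi_i(w)$, and $e_i=P_iw/\|P_iw\|$ for the blocks with $\pi_i>0$. Given $G$, put $r_i=\|\sin(X_i)e_i\|^2$ and $\bar r=\sum_i\pi_ir_i$. With probability $\bar r$, the new block weights are $\pi_ir_i/\bar r$. Otherwise they are $\pi_i(1-r_i)/(1-\bar r)$. These are the posteriors of an index $i\sim\pi$ after observing a $\mathrm{Bernoulli}(r_i)$ variable.

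The expected drop in the entropy of $\pi$ is therefore the mutual information of this experiment. Since relative entropy dominates squared Hellinger distance, the drop is
\[
\sum_i\pi_i\,\mathrm{KL}(r_i\,\|\,\bar r)\ \ge\ \sum_i\pi_i\big(\sqrt{r_i}-\sqrt{\bar r}\big)^2\ \ge\ \frac12\sum_{i\ne j}\pi_i\pi_j\big(\sqrt{r_i}-\sqrt{r_j}\big)^2 .
\]
The $r_i$ are independent. Averaging over $G$ and using Lemma~\ref{lem:visible}, the expected drop is at least
\[
\sum_i\pi_i(1-\pi_i)\Var\sqrt{r_i}\ \gtrsim\ \sum_i\pi_i(1-\pi_i)\|A_i(e_i)\|_F^{2\varrho}\ \ge\ F(w)^{\varrho}.
\]
The last step is Jensen's inequality. It applies because $F(w)=\sum_i\pi_i(1-\pi_i)\|A_i(e_i)\|_F^2$ and the weights $\pi_i(1-\pi_i)$ sum to at most one.

The entropy always lies in $[0,\log d]$, so the expected drops over $T$ steps sum to at most $\log d$. The walk stops at a uniform time in $\{0,\dots,T-1\}$. Its law $\nu_0$ therefore satisfies
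\begin{equation}\label{eq:ideal}
\E_{\nu_0}F\le\big(\E_{\nu_0}F^\varrho\big)^{1/\varrho}\lesssim(\log d/T)^{1/\varrho}.
\end{equation}

\subsection{Stability}

Use the same initial vector $w_0$ and the same Gaussian matrices in both walks, and fix $t$. For $o\in\{\cos,\sin\}^t$, let $K_o$ and $\hat K_o$ be the ordered products of the $t$ matrices selected by $o$ in the ideal and actual walks. Put $z_o=K_ow_0$ and $\hat z_o=\hat K_ow_0$. The ideal walk follows $o$ with probability $\|z_o\|^2$ and then ends at $z_o/\|z_o\|$. The same holds for the actual walk with $\hat z_o$.

With $X=M(G)$ and $\hat X=\hat M(G)$, define a map on $\R^{d\times d}$ by
\[
\Psi_G(Y)=\cos(\hat X)\,Y\cos(X)+\sin(\hat X)\,Y\sin(X),\qquad\Psi=\E\,\Psi_G .
\]
Let $(\hat\mu_a,\hat f_a)$ and $(\mu_b,f_b)$ be orthonormal eigenpairs of $\hat X$ and $X$. Then $\Psi_G$ has the orthonormal eigenvectors $\hat f_af_b^\top$, with eigenvalues $\cos(\hat\mu_a-\mu_b)$. So $\Psi$ is a self-adjoint contraction, and
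\[
\ip{I}{I-\Psi(I)}\le\frac12\,\E\sum_{a,b}(\hat\mu_a-\mu_b)^2\ip{\hat f_a}{f_b}^2=\frac12\,\E\|\hat X-X\|_F^2=\frac12\|\hat M-M\|_F^2 .
\]
Independence of the steps gives $\E\sum_o\hat K_oK_o^\top=\Psi^t(I)$. Also $\sum_o\|K_o\|_F^2=\sum_o\|\hat K_o\|_F^2=d$. Since $1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$, we obtain
\begin{equation}\label{eq:stable}
\E\sum_o\|\hat z_o-z_o\|^2=\frac2d\ip{I}{I-\Psi^t(I)}\le\frac td\|\hat M-M\|_F^2 .
\end{equation}

It remains to pass from vectors to leakage. Let $R_i=\sum_J(A_i)_J^2$, so that $\|A_i(w)\|_F^2=w^\top R_iw$. Put $\mathcal B=\sum_iR_i^{1/2}\otimes(I-P_i)$. Its summands act on the orthogonal spaces $\cV_i\otimes\R^d$. Thus $\|\mathcal B\|\lesssim1$, and for $z\ne0$,
\[
\|z\|^2F(z/\|z\|)=\big\|\mathcal B\,(z\otimes z/\|z\|)\big\|^2 .
\]
The map $z\mapsto z\otimes z/\|z\|$, extended by zero at the origin, is $3$-Lipschitz. Hence
\[
\|\hat z_o\|^2F(\hat z_o/\|\hat z_o\|)\lesssim\|z_o\|^2F(z_o/\|z_o\|)+\|\hat z_o-z_o\|^2 .
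\]
Sum over $o$, take expectations, and average over $t$. The lemma follows from \eqref{eq:ideal} and \eqref{eq:stable}.\qed

\section{Proof of Lemma~\ref{lem:screen}}\label{app:screen}

\subsection{Sparsity}

Let $\mu_1$ be $d$ times $\nu$, and let $\mu=\mu_1^{\otimes k}$. By isotropy, the map $U:\R^d\to L^2(\mu_1)$ given by $(Uz)(w)=\ip zw$ is an isometry. So is $U^{\otimes k}$, which sends a tensor $S$ to the function $\mathbf w=(w_1,\dots,w_k)\mapsto\ip{S}{w_1\otimes\dots\otimes w_k}$ in $L^2(\mu)$.

The sets $\Omega_i=\{w:\pi_i(w)>1/2\}$ are disjoint, and $\mu_1(\Omega_i)\le2\dim\cV_i\le2k$ by Markov's inequality. Thus $\mathcal S=\bigcup_i\Omega_i^k$ has $\mu(\mathcal S)\lesssim d$. Define the contraction $U'z=\sum_i\mathbf 1_{\Omega_i}UP_iz$. Then $U'^{\otimes k}A$ is supported on $\mathcal S$. Replacing one factor at a time and using the symmetry of $A$,
\begin{align*}
\|U^{\otimes k}A-U'^{\otimes k}A\|_{L^2(\mu)}^2
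&\le k^2\big\|\big((U-U')\otimes I^{\otimes(k-1)}\big)A\big\|^2\\
&=k^2\,\E_\nu\sum_i\mathbf 1\{w\notin\Omega_i\}\|A_i(w)\|_F^2\ \le\ 2k^2\,\E_\nu F\lesssim\ep .
\end{align*}
Let $b=U^{\otimes k}C_k(h)$. By Lemma~\ref{lem:WNL}(a), $\|C_k(h)-C_gA\|_F^2\lesssim1/d\le\ep$. Therefore $\int b^2d\mu\lesssim1$ and $\int_{\mathcal S^c}b^2d\mu\lesssim\ep$. It follows that
\begin{equation}\label{eq:sparse}
\int\min(b^2,\vartheta^2)\,d\mu\lesssim\ep+d\vartheta^2\lesssim\ep .
\end{equation}

\subsection{Screening}

Let $\hat b=U^{\otimes k}\hat\E_3[yHe_k(x)]$, and let $\cK=\{|\hat b|\ge\vartheta\}$ be the set of tuples that pass the test. For fixed $\mathbf w$, the difference $\hat b(\mathbf w)-b(\mathbf w)$ is a centered polynomial of bounded degree in Gaussian variables. Its variance is $\cO(1/n)$. Since $n\vartheta^2\ge d$, hypercontractivity for the moment of order $2k+2$ shows that it exceeds $\vartheta/2$ in size with probability $\cO(d^{-k-1})$. The total mass of $\mu$ is $d^k$, so \eqref{eq:sparse} gives
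\begin{align}
\E\,\mu(\cK)&\le\mu\{|b|\ge\vartheta/2\}+\cO(1/d)\lesssim\ep/\vartheta^2=d,\notag\\
\E\int_{\cK^c}b^2\,d\mu&\le\int_{\{|b|\le2\vartheta\}}b^2\,d\mu+\cO(d^{-k-1})\lesssim\ep .\label{eq:lost}
\end{align}
In particular, $\E m_1=Nd^{-k}\,\E\mu(\cK)\lesssim d/\ep$.

\subsection{Approximation}

We use the random bias to isolate the top Hermite component of $\sigma_1$, as in \citet[Appendix B.1]{WNL}. Write $\sigma_1(z/\sqrt2+s)=\sum_{j\le k}h_j(z)Q_j(s)$. The polynomial $Q_j$ has degree $k-j$, bounded coefficients, and leading coefficient of size $\Theta(1)$. Solving a triangular system gives a polynomial $\chi$, of degree at most $k$ and with bounded coefficients, such that $\E_s[\chi(s)\sigma_1(z/\sqrt2+s)]=h_k(z)$.

To each of the $N$ tuples $\mathbf w$, with sum $v$ and an independent bias $s$, assign the weight
\[
u^*(\mathbf w,s)=\frac{d^k}{N\,k!}\,\mathbf 1_{\cK}(\mathbf w)\,b(\mathbf w)\,\|v\|^k\chi(s).
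\]
Discarded tuples get weight zero, so this defines $u^*\in\R^{m_1}$. Given $\cK$, the function $g_{u^*}$ is a sum of $N$ independent terms, with mean
\[
\bar g=\frac1{k!}\int_{\cK}b\,\ip{v^{\otimes k}}{He_k}\,d\mu=\int_{\cK}b\,\ip{w_1\otimes\dots\otimes w_k}{He_k}\,d\mu .
\]
For the second equality, expand $v^{\otimes k}$. The function $\mathbf 1_{\cK}b$ is odd in each $w_j$, so only the $k!$ terms that contain every $w_j$ survive.

Thus $\cP_kh-\bar g=\ip{(U^{\otimes k})^*(\mathbf 1_{\cK^c}b)}{He_k}$. By \eqref{eq:iso} and \eqref{eq:lost}, $\E\|\cP_kh-\bar g\|_{L^2}^2\lesssim\ep$. Finally, $\|v\|\le k$, and the relevant moments of $s$ are bounded. So both $\E\|g_{u^*}-\bar g\|_{L^2}^2$ and $\E\|u^*\|^2$ are at most a constant times
\[
N\Big(\frac{d^k}{N}\Big)^2\,\E_{\nu^{\otimes k}}b^2=\frac{d^k}{N}\int b^2\,d\mu\lesssim\ep .
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

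In this section, a bound holds \emph{with good probability} if it fails with probability at most $\delta/20$ for a suitable implied constant. We use fewer than twenty such bounds, and mostly obtain them from expectations by Markov's inequality.

\subsection{Ridge Regression}

\begin{lemma}\label{lem:ridge}
Let $(\varphi,Y)$ be a random feature vector and response, with $\E Y^2\lesssim1$ and $\Lambda:=(\E\|\varphi\|^4)^{1/2}\lesssim d^{1+\alpha}$. Let $u_\circ$ minimize $\E(Y-u^\top\varphi)^2+\|u\|^2$. Let $\hat u$ be the result of gradient descent from zero, with the settings of Algorithm~\ref{alg:train}, on the $n$-sample version of this objective. With good probability,
\[
\|(\hat u-u_\circ)^\top\varphi\|_{L^2}^2\lesssim\frac{\Lambda^2}{n}\|Y-u_\circ^\top\varphi\|_{L^4}^2+\frac1d .
\]
\end{lemma}

\begin{proof}
The empirical objective $\hat J$ is $2$-strongly convex. Its minimizer $\tilde u$ therefore satisfies $\|\tilde u-u_\circ\|\le\|\nabla\hat J(u_\circ)\|/2$. This gradient is a centered average, so
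\[
\E\|\tilde u-u_\circ\|^2\le\frac1n\,\E\big[(Y-u_\circ^\top\varphi)^2\|\varphi\|^2\big]\le\frac\Lambda n\|Y-u_\circ^\top\varphi\|_{L^4}^2 .
\]
With good probability, $\|\nabla^2\hat J\|\le2+2\hat\E\|\varphi\|^2\le d^2$ and $\|\tilde u\|^2\le\hat\E Y^2\lesssim1$. Each step then contracts the distance to $\tilde u$ by a factor $1-2d^{-2}$, so $\|\hat u-\tilde u\|\lesssim e^{-2\log^2d}$. Now use $\|z^\top\varphi\|_{L^2}^2\le\Lambda\|z\|^2$.
\end{proof}

\subsection{Combining the Steps}

\paragraph{Initialization.}
Consider the run with $\tau=\tau_\star$. We have $n\ge d^{\ks}\ep^{-\varrho-1}\log^Cd$ and $Td^{-6}\le\ep$. For large $C$, Lemma~\ref{lem:moment} gives $T\|\hat M-M\|_F^2/d\lesssim\ep$ with good probability. Lemma~\ref{lem:local} then gives $\E_\nu F\lesssim\ep$. By Lemmas~\ref{lem:screen} and~\ref{lem:WNL}(a), with good probability $m_1\lesssim d/\ep$ and
\begin{equation}\label{eq:ustar}
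\|g_{u^*}-\cP_{\le k}h\|_{L^2}^2+\|u^*\|^2\lesssim\ep .
\end{equation}
In particular, this run is not skipped.

\paragraph{Stage 1.}
Here $c=0$, so $h_\theta=g_u$ is a polynomial of degree at most $k$. For any such polynomial $f$,
\begin{equation}\label{eq:pyth}
\mathcal L(f):=\E(y-f(x))^2=\|f-\cP_{\le k}h\|_{L^2}^2+\mathcal L_0,
\end{equation}
where $\mathcal L_0=\cO(1)$ does not depend on $f$. By \eqref{eq:ustar}, the population ridge solution satisfies $\|g_{u_\circ}-\cP_{\le k}h\|_{L^2}^2\lesssim\ep$. Hypercontractivity then gives $\|y-g_{u_\circ}\|_{L^4}\lesssim1$. For $\varphi=\sigma_1(Vx+s)$, we have $\Lambda\lesssim\sum_j(1+s_j^{2k})\lesssim d/\ep$ with good probability. Since $n\ge d^{5/2}\ep^{-3}$, Lemma~\ref{lem:ridge} shows that the output $\hat p_\star$ of this run has $\mathcal L(\hat p_\star)\le\mathcal L_0+\cO(\ep)$.

\paragraph{Validation.}
Let $f$ be the output of any run. It is independent of the fifth dataset. Its validation loss is a bounded-degree polynomial in Gaussian variables, with mean $\mathcal L(f)$ and variance $\cO(\mathcal L(f)^2/n)$. Since $n\ep^2\ge d$, hypercontractivity shows that the validation loss lies within a factor $1\pm\ep$ of $\mathcal L(f)$, except with probability smaller than any fixed power of $1/d$. A union bound over $\cT$ shows that the selected function $\hat p$ has
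\[
\mathcal L(\hat p)\le\frac{1+\ep}{1-\ep}\,\mathcal L(\hat p_\star)\le\mathcal L_0+\cO(\ep).
\]
By \eqref{eq:pyth} and Lemma~\ref{lem:WNL}(a), $\|\hat p-C_gp\|_{L^2}^2\lesssim\ep$.

\paragraph{Stage 2.}
The parameters $a,b$ are independent of $\hat p$. Put $Y=y-\hat p(x)$ and $\varphi=\sigma_2(a\hat p(x)+b)$. With good probability, Lemma~\ref{lem:WNL}(b) supplies $c^*$ with $\|c^*\|^2=\tO(\ep)$ and squared error $\tO(\ep)$. The noise adds only a constant to the population objective, so its minimizer satisfies
\[
\|\hat p+c_\circ^\top\varphi-h\|_{L^2}^2+\|c_\circ\|^2=\tO(\ep).
\]
With good probability, $\Lambda\lesssim\sum_i(1+b_i^2)\lesssim m_2$. Also $\|Y-c_\circ^\top\varphi\|_{L^4}^2\lesssim1+\Lambda\|c_\circ\|^2\lesssim m_2$. Lemma~\ref{lem:ridge} now gives
\[
\|h_{\hat\theta}-h\|_{L^2}^2\le\tO(\ep)+\cO(m_2^3/n+1/d)=\tO(d^{-\alpha}).
\]
The width bound is enforced by the algorithm. The time bound holds because $n$, $N$, $T$, $|\cT|$ and the number of gradient steps are polynomial in $d$.\qed

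\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this section $C$ depends only on $k$ and may change from line to line. The order $r$ of a cumulant always satisfies $2\le r\le d^{1/C}$ for a sufficiently large $C$. The moment--cumulant formula and H\"older's inequality give
\begin{equation}\label{eq:crude}
|\cum(Y_1,\dots,Y_r)|\le r^{2r}\prod_j\|Y_j\|_{L^r}.
\end{equation}

\subsection{Cumulants as Polynomials in the Gram Matrix}

The function $\kappa_\beta$ is a polynomial of degree at most $kr$ in $x_1,\dots,x_s$, invariant under a simultaneous orthogonal transformation. By the first fundamental theorem of invariant theory, it is a polynomial of degree at most $kr/2$ in the variables $\rho_{ab}=\ip{x_a}{x_b}/d$, $a\le b$.

\begin{lemma}\label{lem:coef}
The absolute values of the coefficients of this polynomial sum to at most $r^{Cr}d^{1-r/2}$.
\end{lemma}

\begin{proof}
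It suffices to prove $|\kappa_\beta|\le r^{Cr}d^{1-r/2}$ on the cube $|\rho_{ab}-\delta_{ab}|\le1/s$, which consists of positive semidefinite matrices. Indeed, by the Markov brothers' inequality, each partial derivative increases the supremum on this cube by a factor of at most $s(kr)^2$. Taylor expansion at the identity then bounds the coefficient sum at a cost of $r^{Cr}$.

By invariance we may take $x_a=\sqrt d\,(\xi_a,0)$, with $\xi_a\in\R^s$ and $\|\xi_a\|^2\le2$. Let $G\in\R^{d\times s}$ be a standard Gaussian matrix, with rows $G_{ij}$ indexed by $i\in[L]$ and $j\in[k]$. The first $s$ columns of $W$ have the law of $G(G^\top G)^{-1/2}$. So we may write
\begin{gather*}
X_a=\sqrt L\,\big\langle S,\ ((I+E)^{-1/2}\xi_a)^{\otimes k}\big\rangle,\\
S=\frac1L\sum_iG_{i1}\otimes\dots\otimes G_{ik},\qquad E=\frac1L\sum_i\Big(\frac1k\sum_jG_{ij}G_{ij}^\top-I\Big).
\end{gather*}
The pair $(S,E)$ is an average of $L$ independent centered terms.

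\emph{Expansion.} Expand $((I+E)^{-1/2})^{\otimes k}$ in powers of $E$. Comparison with the series of $(1-z)^{-k/2}$ shows that the term of order $t$ has norm at most $(k\|E\|)^t$. The remainder after the orders $t<r$ has norm at most
\[
\big(r+\|(I+E)^{-1}\|^{k/2}\big)(2k\|E\|)^r .
\]
This follows by summing the tail if $2k\|E\|\le1$, and by the triangle inequality otherwise. Accordingly, write $X_a=\sum_{t=0}^rX_{a,t}$, where $X_{a,r}$ is the remainder.

By hypercontractivity, $\sqrt L\|S\|_F$ and $\sqrt d\|E\|_F$ have $L^{3r^2}$ norm at most $r^C$. Each diagonal entry of $(I+E)^{-1}$ has the law of $d/\chi^2_{d-s+1}$, whose $L^{2kr}$ norm is $\cO(1)$. Bounding $\|(I+E)^{-1}\|$ by the trace and applying H\"older's inequality, we get
\[
\|X_{a,t}\|_{L^r}\le r^C\big(r^C/\sqrt d\big)^t,\qquad0\le t\le r .
\]
By multilinearity, $\kappa_\beta$ is a sum of $(r+1)^r$ terms $\cum(X_{a_1,t_1},\dots,X_{a_r,t_r})$. If $\sum_jt_j\ge r$, then \eqref{eq:crude} bounds the term by $r^{Cr}d^{-r/2}$.

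\emph{Low-order terms.} Suppose $\sum_jt_j<r$. Then $X_{a_j,t_j}/\sqrt L$ is a homogeneous polynomial of degree $t_j+1$ in the entries of $(S,E)$, with coefficient sum at most $r^{C(t_j+1)}$. Fix one monomial from each argument, and let $m=\sum_j(t_j+1)<2r$. Expanding the $m$ averages gives $L^{-m}$ times a sum of cumulants indexed by $[L]^m$.

By independence, such a cumulant vanishes unless its $r$ arguments are connected through shared indices. In that case the tuple has at most $m-r+1$ distinct entries, and there are at most $m^mL^{m-r+1}$ such tuples. Each cumulant is at most $r^{Cr}$, by \eqref{eq:crude} and hypercontractivity. Restoring the factor $L^{r/2}$, the term is at most $r^{Cr}L^{1-r/2}$. Since $L=d/k$, the lemma follows.
\end{proof}

\subsection{Harmonic Content and Proof of Lemma~\ref{lem:cum}}

Put $\ell(1)=k$, $\ell(2)=4$, and $\ell(m)=2$ for $m\ge3$. Then
\begin{equation}\label{eq:weights}
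m+\ell(m)/2\ge\ks-\eta+\eta m/4\qquad\text{for all }m\ge1 .
\end{equation}
For $m\le4$, the left side is at least $\ks$ and the right side is at most $\ks$. For $m>4$, the right side is at most $m$.

Let $\Pi$ be the orthogonal projection in $L^2(\gamma^{\otimes s})$ that retains, in each angular variable $x_a/\|x_a\|$, the spherical harmonics of degree at least $\ell(\beta_a)$.

\paragraph{Step 1: the projected cumulant is small.}
Consider a monomial in the $\rho_{ab}$, and let $e_a$ count its off-diagonal factors that involve $a$. The monomial has degree $e_a$ in the direction of $x_a$. So $\Pi$ annihilates it unless $e_a\ge\ell(\beta_a)$ for all $a$. We have $\|\rho_{ab}\|_{L^{kr}}\le r^Cd^{-1/2}$ for $a\ne b$, and $\|\rho_{aa}\|_{L^{kr}}\le r^C$. By H\"older's inequality, the monomial has $L^2$ norm at most $r^{Cr}d^{-\sum_ae_a/4}$. Lemma~\ref{lem:coef} and \eqref{eq:weights} now give a constant $C_0$ such that
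\begin{equation}\label{eq:proj}
\|\Pi\kappa_\beta\|_{L^2}\le r^{C_0r}\,d^{\,1-r/2-\sum_a\ell(\beta_a)/4}\le r^{C_0r}D(s,r),\qquad D(s,r):=d^{\,1-(\ks-\eta)s/2-\eta r/8}.
\end{equation}

\paragraph{Step 2: symmetry removes the low harmonics.}
The polynomial $p_0$ is invariant under three operations: permuting the $L$ groups of coordinates, permuting within a group, and flipping two signs within a group. No nonzero linear form is invariant under them. Since $k\ge3$, the only invariant quadratic forms are multiples of $\|x\|^2$. Harmonic components inherit invariance, so no power of $p_0$ has a spherical harmonic of degree $1$ or $2$. The square $p_0^2$ is even, so it has none of degree $3$ either. The polynomial $p_0$ itself is homogeneous and harmonic of degree $k$. In particular, $\E_WX_a=0$.

Define the Appell powers $X_a^{(m)}$ by $\sum_mX_a^{(m)}t^m/m!=e^{tX_a}/\E_We^{tX_a}$. Each is a polynomial in $X_a$ whose coefficients depend only on $\|x_a\|$. We have $X_a^{(1)}=X_a$ and $X_a^{(2)}=X_a^2-\E_WX_a^2$. Hence, on each sphere, $X_a^{(m)}$ is a constant independent of $W$ plus harmonics of degree at least $\ell(m)$. A cumulant of order $s\ge2$ is multilinear and ignores such constants. Therefore
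\[
\mathcal A:=\cum\big(X_1^{(\beta_1)},\dots,X_s^{(\beta_s)}\big)\qquad\text{satisfies}\qquad\Pi\mathcal A=\mathcal A .
\]

Arrange the $r$ arguments of $\kappa_\beta$ in $s$ rows, where row $a$ holds the copies of $X_a$. The diagram formula for Appell polynomials \citep{GS} states that
\[
\mathcal A=\sum_{\mathcal Q}\prod_{B\in\mathcal Q}\kappa_B .
\]
Here $\kappa_B$ is the joint cumulant of the arguments in $B$. The sum runs over the partitions $\mathcal Q$ that connect all the rows and have no part inside a single row. The one-part partition contributes $\kappa_\beta$. Let $\mathcal R$ be the sum of the other terms. Then $\kappa_\beta=\Pi\kappa_\beta-(1-\Pi)\mathcal R$, and so
\begin{equation}\label{eq:split}
\|\kappa_\beta\|_{L^2}\le\|\Pi\kappa_\beta\|_{L^2}+\|\mathcal R\|_{L^2}.
\end{equation}

\paragraph{Step 3: induction on $r$.}
We prove $\|\kappa_\beta\|_{L^2}\le r^{C_1r}D(s,r)$ with $C_1=\max(C_0+1,k+4)$. Take a partition in $\mathcal R$ with $b\ge2$ parts, and suppose that part $B$ meets $s_B\ge2$ rows. Connectivity gives $\sum_B(s_B-1)\ge s-1$. Since $\ks-\eta\ge2$, this implies $\prod_BD(s_B,|B|)\le D(s,r)$.

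Put $H=r^r/\prod_B|B|^{|B|}$. Apply H\"older's inequality with exponents $2r/|B|$, then hypercontractivity in degree $k|B|$ together with $2t-1\le t^2$, and then the induction hypothesis:
\[
\Big\|\prod_B\kappa_B\Big\|_{L^2}\le H^k\prod_B\|\kappa_B\|_{L^2}\le H^{k-C_1}\,r^{C_1r}D(s,r).
\]
There are at most $r^{b-1}$ lists of $b$ part sizes. The number of partitions with a given list is at most the multinomial coefficient, which is at most $H$. Convexity of $t\log t$ gives $\prod_B|B|^{|B|}\le r^{r-b+1}$, so $H\ge r^{b-1}$. Thus
\[
\|\mathcal R\|_{L^2}\le r^{C_1r}D(s,r)\sum_{b\ge2}r^{-(b-1)(C_1-k-2)}\le\tfrac13\,r^{C_1r}D(s,r).
\]
For $r=2$ the sum $\mathcal R$ is empty. Together with \eqref{eq:proj} and \eqref{eq:split}, this completes the induction and proves Lemma~\ref{lem:cum}.\qed

\subsection{Completing the Proof}

Condition on $x_0,\dots,x_n$. Apply Lemma~\ref{lem:SW} to the observations $y_a/\varsigma=X_a/\varsigma+\zeta_a$ and the target $X_0$, and then average over the inputs. We have $\E X_0^2=1$, and the zero multi-index contributes $(\E_WX_0)^2=0$.

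A multi-index of total size $r-1$ supported on $t$ training points gives a cumulant of order $r$ in $s=t+1$ points. There are at most $n^t2^r$ such multi-indices. By Lemma~\ref{lem:cum},
\begin{align*}
1-\E(\hat h-X_0)^2
&\le\sum_{2\le r\le d^c+1}\ \sum_{t=1}^{r-1}n^t\,2^r\varsigma^{-2r}r^{2Cr}\,d^{\,2-(\ks-\eta)(t+1)-\eta r/4}\\
&\le\sum_{2\le r\le d^c+1}r\,\big(2\varsigma^{-2}r^{2C}d^{-\eta/4}\big)^r .
\end{align*}
The second line uses $n\le d^{\ks-\eta}$ and $\ks-\eta\ge2$. If $c$ is small enough in terms of $k$ and $\eta$, the expression in parentheses is at most $d^{-\eta/8}$. The sum is then $\cO(d^{-\eta/4})$.\qed

\section{Technical Background}\label{app:background}

\subsection{Hypercontractivity and Matrix Concentration}

Gaussian hypercontractivity \citep[Section 2.8]{NP} states that a polynomial $f$ of degree at most $m$ in Gaussian variables satisfies $\|f\|_{L^t}\le(t-1)^{m/2}\|f\|_{L^2}$ for all $t\ge2$.

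\begin{lemma}\label{lem:matrix}
Let $Q(x)$ be a $d_1\times d_2$ matrix of polynomials of bounded degree, with $\|\E QQ^\top\|\le v$ and $\|\E Q^\top Q\|\le v$. Suppose that $|\tau|\lesssim1$, that $n\ge\min(d_1,d_2)$, and that $n,d_1,d_2\le\mathrm{poly}(d)$. Then the mean $\hat\E$ over $n$ samples satisfies
\[
\E\big\|\hat\E[\tau(y)Q(x)]-\E[\tau(y)Q(x)]\big\|\le\tO\big(\sqrt{v/n}\big).
\]
\end{lemma}

\begin{proof}
For independent centered $d_1\times d_2$ matrices $S_a$, \citet{Tropp} proves that
\[
\E\Big\|\sum_aS_a\Big\|\lesssim\sqrt{v'\log(d_1+d_2)}+\log(d_1+d_2)\Big(\E\max_a\|S_a\|^2\Big)^{1/2},
\]
where $v'=\max(\|\sum_a\E S_aS_a^\top\|,\|\sum_a\E S_a^\top S_a\|)$. For the centered copies of $\tau(y)Q(x)$ we have $v'\lesssim nv$. Also $\E\|Q\|_F^2\le\min(d_1,d_2)\,v\le nv$. Hypercontractivity for a moment of order $\log n$ then gives $\E\max_a\|S_a\|^2\le\tO(nv)$. Divide by $n$.
\end{proof}

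\subsection{Results on Hierarchical Polynomials}

\begin{lemma}[{\citealp[Lemmas 2 and 3]{WNL}}]\label{lem:WNL}
Let Assumptions~\ref{as:p}--\ref{as:net} hold.
\begin{enumerate}
\item[(a)] We have $\|\cP_kh-C_gp\|_{L^2}\lesssim d^{-1/2}$ and $\|\cP_{<k}h\|_{L^2}\lesssim d^{-1/2}$.
\item[(b)] Fix $\alpha,\delta'\in(0,1)$ and let $m_2=\lceil d^\alpha\rceil$. Let $\hat p$ be a degree $k$ polynomial with $\|\hat p-C_gp\|_{L^2}^2\lesssim d^{-\alpha}$. With probability at least $1-\delta'$ over $a$ and $b$, there is $c^*$ with $\|c^*\|_\infty=\tO(d^{-\alpha})$ and
\[
\Big\|\hat p+\sum_{i=1}^{m_2}c_i^*\sigma_2(a_i\hat p+b_i)-h\Big\|_{L^2}^2=\tO(d^{-\alpha}).
\]
\end{enumerate}
\end{lemma}

\subsection{Low-degree Estimation}

\begin{lemma}[{\citealp[Theorem 2.2 and Claim 2.14]{SW}}]\label{lem:SW}
Let $(X_0,X)\in\R\times\R^n$ be a bounded random vector, and let $Y=X+\zeta$ with $\zeta\sim\mathcal N(0,I_n)$ independent of it. Every polynomial $f$ of degree at most $D$ satisfies
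\[
\E\big(f(Y)-X_0\big)^2\ge\E X_0^2-\sum_{\mathbf m\in\mathbb Z_{\ge0}^n,\ |\mathbf m|\le D}\frac{\kappa(\mathbf m)^2}{\mathbf m!},
\]
where $\kappa(\mathbf m)$ is the joint cumulant of $X_0$ and $m_a$ copies of each $X_a$.
\end{lemma}

The cited statement takes $X_0$ to be a function of $X$. The form above follows by applying it to $\E[X_0\mid X]$, which has the same correlation with $f(Y)$ and the same cumulants $\kappa(\mathbf m)$.

\end{document}
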